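\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{The scope of the R\'enyi rate formula for majorization\\ of countable probability distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jensen \cite{Jensen} showed that the exchange rate, under majorization of tensor powers, from a finitely supported source distribution to a finitely supported target is the smallest ratio of their R\'enyi entropies $H_\alpha$. We ask how far this extends to countable supports. Theorem \ref{thSource} characterizes the sources for which the formula holds with every target, and Theorem \ref{thTarget} characterizes the targets for which it holds with every source. The formula holds for geometric and Zipf sources, but fails for some pairs whose probabilities decay faster than any prescribed positive sequence. For targets with $H_\alpha<\infty$ for all $\alpha>0$ and $H_{\alpha/2}=O(H_\alpha)$, Theorem \ref{thRate} gives a corrected formula that is valid for every source.
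\end{abstract}

\section{Introduction}

For a source distribution $P$ and a target distribution $Q$, let $R(P,Q)$ be the supremum of those $r\ge0$ such that $P^{\otimes n}\preceq Q^{\otimes\lfloor rn\rfloor}$ for all large $n$, where $\preceq$ is majorization. Confirming a conjecture of Fritz \cite[Example 8.26]{Fritz}, Jensen \cite{Jensen} proved that if both supports are finite, then
\begin{equation}\label{formula}
R(P,Q)=J(P,Q),\qquad\text{where}\quad J(P,Q)=\inf_{\alpha\in[0,\infty]}\frac{H_\alpha(P)}{H_\alpha(Q)}.
\end{equation}
For countable supports we omit the orders with $H_\alpha(P)=\infty$ from the infimum. The inequality $R\le J$ survives, and the question is when equality does. In entanglement theory $P$ and $Q$ are the squared Schmidt coefficients of two pure states. Majorization then describes LOCC conversion \cite{Nielsen}, in infinite dimension up to an arbitrarily small error at a fixed number of copies \cite{Owari}. Finite support excludes even the two-mode squeezed vacuum, whose coefficients are geometric.

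We show in Theorem \ref{thSource} that a source $P$ satisfies \eqref{formula} for all $Q$ in exactly two situations. Either there are $k\in\N$ and $c>0$ with
\begin{equation}\label{introSat}
\sum_I\min\{tP^{\otimes k}(I),1\}\ \ge\ c\inf_{0\le\alpha\le1}t^\alpha\sum_iP(i)^\alpha\qquad\text{for all }t>0,
\end{equation}
or the mass $\tau_P(x)$ of the atoms smaller than $e^{-x}$ is a slowly varying function of $x$. For $P(i)\asymp i^{-s}\log^{-b}(i+1)$ this means $b<s$. So the formula holds for the law proportional to $i^{-s}$ on the positive integers, and fails for the same law restricted to the primes. It holds again for tails as heavy as $P(i)\sim c/(i\log i\,(\log\log i)^2)$. If $P$ has finite Shannon entropy and violates \eqref{introSat}, then there is a target with $J(P,Q)\ge1$ of which not one copy can be obtained from any number of copies of $P$.

Theorem \ref{thTarget} answers the same question for targets. Among targets of finite Shannon entropy, only the finitely supported ones satisfy \eqref{formula} for all sources. We therefore introduce a sharper upper bound $J^*$, built from R\'enyi entropies of truncations. By Theorem \ref{thRate} it equals the rate for every source if $H_\alpha(Q)$ is finite for $\alpha>0$ and $H_{\alpha/2}(Q)=O(H_\alpha(Q))$. We do not obtain a formula for all pairs. Proposition \ref{propDecay} shows that both $J$ and $J^*$ can exceed a positive rate by an arbitrarily large factor, however fast the probabilities decay.

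Comparing tensor powers by large deviations goes back to Kuperberg \cite{Kuperberg} and to Aubrun and Nechita \cite{AN}, and Proposition \ref{propBulk} is an adaptation of their argument. The sufficient conditions of these papers and of \cite{MPST,FFHT} concern finite supports or bounded random variables. Haapasalo \cite{Haapasalo} has a rate formula on general sample spaces, but it compares tuples of probability measures, whereas our reference measure is the infinite counting measure. That the decay of Schmidt coefficients obstructs single-copy conversion was shown by Owari, Braunstein, Nemoto and Murao \cite{Owari}. The difficulty here is that one value of $n$ has to handle atoms of every size, while large deviation limits only see atoms of size $e^{-O(n)}$. Propositions \ref{propTail} and \ref{propHeavy} supply the uniform estimates.

\section{Exponential estimates}

All distributions have countable support and, unless called trivial, at least two atoms. A distribution is called finite or infinite according to its support. Sums run over the support and logarithms are natural.

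\begin{definition}
Let $P^\downarrow$ be the non-increasing rearrangement of $P$, padded with zeros. We write $P\preceq Q$ if $\sum_{i\le N}P^\downarrow(i)\le\sum_{i\le N}Q^\downarrow(i)$ for every $N$. For $\alpha\in[0,\infty)$ put
\[
F_P(\alpha)=\log\sum_iP(i)^\alpha,\qquad H_\alpha(P)=\frac{F_P(\alpha)}{1-\alpha}\quad(\alpha\ne1).
\]
Further, $H_1(P)=H(P)$ is the Shannon entropy and $H_\infty(P)=-\log P^\downarrow(1)$.
\end{definition}

The function $\alpha\mapsto H_\alpha(P)\in(0,\infty]$ is non-increasing and is finite for $\alpha>1$. Its values at $0$ and $1$ are limits from the right, and it is continuous at $\infty$. So for $r>0$ we have $J(P,Q)\ge r$ if and only if $H_\alpha(P)\ge rH_\alpha(Q)$ for all $\alpha$, and it is enough to check $\alpha\notin\{0,1,\infty\}$.

\begin{definition}
The surprisal of $P$ is the random variable $X=-\log P(i)$, with $i$ drawn from $P$. For $x\in\R$ let $\tau_P(x)=\Pr(X>x)$ and
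\begin{equation}\label{defG}
G_P(x)=\sum_i\min\{e^xP(i),1\}=\E\,e^{\min\{X,x\}}=\int_{-\infty}^xe^u\tau_P(u)\,du.
\end{equation}
We put
\[
g_P(x)=\log G_P(x),\qquad \gamma_P(x)=\inf_{0\le\alpha\le1}\big(\alpha x+F_P(\alpha)\big).
\]
\end{definition}

Both $g_P$ and $\gamma_P$ are non-decreasing and equal $x$ for $x\le0$. As $x\to\infty$, $G_P(x)$ tends to $|\supp P|$ and $e^{-x}G_P(x)$ decreases to $0$. For every set $E$ of atoms and every $u$,
\begin{equation}\label{sandwich}
e^x\Pr(X\ge x)\le G_P(x)\le|E|+e^x(1-P(E)),\qquad G_P(x)\le e^u+e^x\tau_P(u).
\end{equation}
Throughout, $S_n$ and $T_m$ denote the surprisals of $P^{\otimes n}$ and $Q^{\otimes m}$. They are sums of positive i.i.d.\ variables.

\begin{lemma}\label{lemBasic}
Let $P,Q,A$ be distributions, with $A$ possibly trivial.
\begin{enumerate}
\item[(a)] $P\preceq Q$ if and only if $G_P\ge G_Q$.
\item[(b)] $G_{P\otimes A}(x)=\sum_iG_A(x+\log P(i))$, and $g_{P\otimes A}(x+y)\ge g_P(x)+g_A(y)$.
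\item[(c)] $g_{P^{\otimes n}}(x)\le\alpha x+nF_P(\alpha)$ for $0\le\alpha\le1$.
\item[(d)] If $P\preceq Q$ then $H_\alpha(P)\ge H_\alpha(Q)$ for all $\alpha$. Hence $R(P,Q)\le J(P,Q)$ for all $P$ and $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma(N)=\sum_{i\le N}P^\downarrow(i)$ and $h(t)=\sum_i(P(i)-t)_+$. Then $h(t)=\max_{N\ge0}(\Sigma(N)-Nt)$ and $\Sigma(N)=\inf_{t>0}(h(t)+Nt)$. Since $G_P(x)=e^x(1-h(e^{-x}))$, this gives (a). Parts (b) and (c) follow from the definition and the inequalities $\min\{uv,1\}\ge\min\{u,1\}\min\{v,1\}$ and $\min\{u,1\}\le u^\alpha$. Integrating atom by atom,
\begin{equation}\label{mellin}
e^{F_P(\alpha)}=
\begin{cases}
\alpha(1-\alpha)\int_\R G_P(x)e^{-\alpha x}\,dx&\text{if }0<\alpha<1,\\[2pt]
\alpha(\alpha-1)\int_\R(e^x-G_P(x))e^{-\alpha x}\,dx&\text{if }\alpha>1.
\end{cases}
\end{equation}
With (a) and the additivity of $H_\alpha$ this proves (d).
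\end{proof}

In particular, majorization is preserved by tensor products, and $P\preceq Q$ whenever $Q$ arises from $P$ by merging atoms.

We use Cram\'er's theorem in the following form, which needs no moment assumption \cite{CP}. Let $Z,Z_1,Z_2,\dots$ be i.i.d.\ real variables and $I(y)=\sup_{t\ge0}(ty-\log\E e^{tZ})$. Then $\frac1n\log\Pr(Z_1+\dots+Z_n\ge ny)$ is at most $-I(y)$ for every $n$, and converges to $-I(y)$.

\begin{proposition}\label{propBulk}
Let $P$ be infinite, $0<r<J(P,Q)$ and $m=\lfloor rn\rfloor$. Assume that $H(P)=\infty$, or that $F_Q(\alpha)<\infty$ for some $\alpha<1$. For every $B>0$ and all large $n$,
\[
\tau_{P^{\otimes n}}(x)\ge\tau_{Q^{\otimes m}}(x)\quad\text{and}\quad G_{P^{\otimes n}}(x)\ge G_{Q^{\otimes m}}(x)\qquad\text{for all }x\le Bn.
\]
\end{proposition}

\begin{proof}
By \eqref{defG} it is enough to prove the first inequality, which is trivial for $x\le0$. Since $H_\alpha(Q)\ge H_\infty(Q)>0$, there is $\delta>0$ with $H_\alpha(P)\ge rH_\alpha(Q)+2\delta$ for all $\alpha$. Let $v=B$ if $H(P)=\infty$. Otherwise pick $v\in(rH(Q),H(P))$.

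For the range $[0,vn]$ define
\[
I_P(y)=\sup_{t>0}t\big(H_{1+t}(P)-y\big),\qquad I_Q(y)=\sup_{t>0}t\big(rH_{1+t}(Q)-y\big),
\]
and fix $y\le v$. Then $I_P(y)>0$ because $y<H(P)$, and $I_Q(y-2\delta)\le I_P(y)$. The function $I_Q$ is convex and non-increasing with limit $0$, so it is strictly decreasing where it is finite and positive. If $I_P(y)$ is finite, it follows that $I_Q(y-\delta)<I_P(y)$, and in particular $y>\delta$. Cram\'er's theorem for the negated surprisals gives, for large $n$,
\[
\Pr(S_n\le ny)\le e^{-nI_P(y)}\le\Pr\big(T_m\le m(y-\delta)/r\big)\le\Pr\big(T_m\le n(y-\delta)\big).
\]
If $I_P(y)=\infty$, the left side is zero. In both cases the claim holds on $[n(y-\delta),ny]$, and a fixed finite set of values $y$ covers $[0,vn]$.

It remains to treat $[vn,Bn]$ when $H(P)<\infty$. Now define
\[
I_P(y)=\sup_{0\le t<1}\big(ty-F_P(1-t)\big),\qquad I_Q(y)=\sup_{0\le t<1}\big(ty-rF_Q(1-t)\big).
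\]
As $P$ is infinite, $\E e^{tX}=\infty$ for $t\ge1$, so $I_P$ is the exponent in Cram\'er's theorem. Fix $y\ge v$. The assumption on $Q$ gives $H_{1-t}(Q)\to H(Q)$ as $t\downarrow0$, whence $0<I_Q(y)<\infty$. Since $I_P$ is convex, $I_P(0)=0$ and $I_P(y+2\delta)\le I_Q(y)$, we have $I_P(y+\delta)<I_Q(y)$. So for large $n$
\[
\Pr\big(S_n\ge n(y+\delta)\big)\ge e^{-nI_Q(y)}\ge\Pr(T_m\ge ny).
\]
This proves the claim on $[ny,n(y+\delta))$, and again finitely many $y$ suffice.
\end{proof}

To go beyond $x=Bn$ we use the change of measure behind Cram\'er's theorem, with an auxiliary factor that absorbs the fluctuations. Let
\[
a(P)=\inf\{\alpha\ge0:F_P(\alpha)<\infty\}\in[0,1].
\]
Take $\alpha\in(a(P),1]$, or $\alpha\in[0,1]$ if $P$ is finite. Let $\mu_\alpha=-F_P'(\alpha)$ and $\sigma_\alpha^2=F_P''(\alpha)$ be the mean and variance of $-\log P(i)$ when $i$ is drawn from $P_\alpha(i)=P(i)^\alpha e^{-F_P(\alpha)}$. We write $\E_\alpha$ for expectation under $P_\alpha$ and its powers. The point
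\[
\xi_n(\alpha)=n\mu_\alpha+\sqrt{2n}\,\sigma_\alpha
\]
depends continuously on $\alpha$.

\begin{lemma}\label{lemTilt}
For $x=\xi_n(\alpha)$ and any distribution $A$, possibly trivial,
\begin{equation}\label{tilt}
g_{P^{\otimes n}\otimes A}(x)\ge\alpha x+nF_P(\alpha)-1+\min_{0\le u\le\sqrt{8n}\,\sigma_\alpha}\big(g_A(u)-\alpha u\big).
\end{equation}
If $F_P(\alpha)\ge1$, then moreover
\begin{equation}\label{variance}
\sigma_\alpha\le\frac{3F_P(\beta)}{\alpha-\beta}\quad(0\le\beta<\alpha),\qquad\gamma_P(u)\ge\alpha u\quad(0\le u\le\sigma_\alpha/3).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lemBasic}(b),
\[
G_{P^{\otimes n}\otimes A}(x)=e^{\alpha x+nF_P(\alpha)}\,\E_\alpha\big[e^{-\alpha(x-S_n)}G_A(x-S_n)\big].
\]
By Chebyshev's inequality, $0\le x-S_n\le\sqrt{8n}\,\sigma_\alpha$ with $P_\alpha^{\otimes n}$-probability at least $1/2$. This proves \eqref{tilt}.

For the first part of \eqref{variance} we may assume that $L=F_P(\beta)/(\alpha-\beta)$ is finite. Since $F_P(\beta)\ge1$, concavity of $z\mapsto z^{1/F_P(\beta)}$ gives
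\[
\E_\alpha e^{X/L}\le\big(\E_\alpha e^{(\alpha-\beta)X}\big)^{1/F_P(\beta)}=e^{1-F_P(\alpha)/F_P(\beta)}\le e.
\]
Hence $\sigma_\alpha^2\le\E_\alpha X^2\le2eL^2\le9L^2$. For $0\le u\le\sigma_\alpha/3$ this yields $\beta u+F_P(\beta)\ge\alpha u$ for all $\beta<\alpha$. The same inequality is obvious for $\beta\in[\alpha,1]$.
\end{proof}

\section{A necessary and sufficient condition on the source}

\begin{definition}
A distribution $P$ is \emph{saturating} if there are $k\in\N$ and $C\ge0$ such that
\begin{equation}\label{sat}
g_{P^{\otimes k}}(x)\ge\gamma_P(x)-C\qquad\text{for all }x.
\end{equation}
An infinite distribution $P$ has a \emph{slow tail} if $\tau_P(2x)\sim\tau_P(x)$ as $x\to\infty$. It has a \emph{very slow tail} if $\tau_P\big(x/\tau_P(x)\big)\sim\tau_P(x)$.
\end{definition}

Condition \eqref{sat} is \eqref{introSat} in logarithmic form. It only needs to be checked for large $x$, and it holds for finite $P$, where $\gamma_P$ is bounded above. By monotonicity, a very slow tail is slow, and a slow tail satisfies $\tau_P(cx)\sim\tau_P(x)$ for every $c>0$.

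\begin{lemma}\label{lemDiverge}
Let $P$ be infinite and saturating, and let $a=a(P)$. Then $a<1$, and $F_P(\alpha)$ and $\mu_\alpha$ tend to $\infty$ as $\alpha\downarrow a$. If $a>0$, then $kF_P(a+t)\ge\log(1/t)-O(1)$ as $t\downarrow0$, with $k$ as in \eqref{sat}.
\end{lemma}

\begin{proof}
For $x\ge0$ we have $\gamma_P(x)\ge ax$, so $G_{P^{\otimes k}}(x)\ge e^{ax-C}$. Since $e^{-x}G_{P^{\otimes k}}(x)\to0$, this excludes $a=1$. If $0<a<1$, then \eqref{mellin} gives $e^{kF_P(a+t)}\ge(a+t)(1-a-t)e^{-C}/t$. If $a=0$, then $F_P(\alpha)\to\infty$ because $P$ is infinite. Finally, $\mu_\alpha=-F_P'(\alpha)\to\infty$ by convexity.
\end{proof}

The next proposition shows that the loss of a factor $k$ in \eqref{sat} improves by itself to a loss of a factor $1-\epsilon$, uniformly in $x$.

\begin{proposition}\label{propTail}
Let $P$ be infinite and saturating. There is $B>0$ such that for every $\epsilon\in(0,1)$ and all large $n$,
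\[
g_{P^{\otimes n}}(x)\ge\inf_{0\le\alpha\le1}\big(\alpha x+(1-\epsilon)nF_P(\alpha)\big)\qquad\text{for all }x\ge Bn.
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lemDiverge} we may fix $\alpha_1\in(a(P),1)$ with $F_P(\alpha_1)\ge1$. Put $B=\xi_1(\alpha_1)$, $\ell=\lceil9\sqrt n\rceil$ and $n_1=n-k\ell$, which is positive for large $n$. We have $\xi_{n_1}(\alpha_1)\le Bn$, and $\xi_{n_1}(\alpha)\to\infty$ as $\alpha\downarrow a(P)$. So every $x\ge Bn$ equals $\xi_{n_1}(\alpha)$ for some $\alpha\in(a(P),\alpha_1]$, and this $\alpha$ has $F_P(\alpha)\ge1$.

Let $A=P^{\otimes k\ell}$. If $0\le u\le\sqrt{8n_1}\,\sigma_\alpha$, then $u/\ell\le\sigma_\alpha/3$. By Lemma \ref{lemBasic}(b), \eqref{sat} and \eqref{variance},
\[
g_A(u)\ge\ell\,g_{P^{\otimes k}}(u/\ell)\ge\ell\,\gamma_P(u/\ell)-C\ell\ge\alpha u-C\ell.
\]
Now \eqref{tilt} gives
\[
g_{P^{\otimes n}}(x)\ge\alpha x+n_1F_P(\alpha)-1-C\ell\ge\alpha x+(n-k\ell-C\ell-1)F_P(\alpha).
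\]
Since $\ell=O(\sqrt n)$, the last coefficient exceeds $(1-\epsilon)n$ for large $n$.
\end{proof}

For slow tails the mechanism is different: a sum of surprisals is governed by its largest term, as in Darling \cite{Darling}. For $t>0$ write
\[
\phi_P(t)=1-\E e^{-tX},\qquad\lambda_P(t)=-\log\E e^{-tX}=tH_{1+t}(P).
\]
Both functions are increasing and concave, $\phi_P\le\lambda_P$, and $\phi_P(t)\sim\lambda_P(t)\to0$ as $t\downarrow0$. By Karamata's theorem \cite[Corollary 8.1.7]{BGT}, a slow tail implies $\phi_P(1/x)\sim\tau_P(x)$ as $x\to\infty$.

\begin{proposition}\label{propHeavy}
If $P$ has a slow tail, or $Q$ has a very slow tail, then $R(P,Q)=J(P,Q)$.
\end{proposition}

\begin{proof}
We may assume $J=J(P,Q)>0$. Let $\lambda=\lambda_P$ in the first case and $\lambda=J\lambda_Q$ in the second. Then $\lambda_P\ge\lambda\ge J\lambda_Q$, and $\lambda(ct)\sim\lambda(t)$ as $t\downarrow0$ for each $c>0$. So the non-increasing function $\lambda(t)/t$ is unbounded near $0$, and $H(P)=\infty$. We also have
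\begin{equation}\label{tailLower}
\tau_P(x)\ge(1-o(1))\lambda(1/x)\qquad(x\to\infty).
\end{equation}
In the first case this is Karamata's theorem. In the second, fix $\eta>0$ and put $t=\eta\tau_Q(x)/x$. Then
\[
\tau_P(x)+\eta\tau_Q(x)\ge\phi_P(t)\ge1-e^{-\lambda(t)}\sim J\tau_Q(1/t)\sim J\tau_Q(x)\sim\lambda(1/x),
\]
and \eqref{tailLower} follows because $\eta$ is arbitrary.

Let $0<\epsilon<1/3$, $r=(1-3\epsilon)J$ and $m=\lfloor rn\rfloor$. Then $\E e^{-tT_m}\ge e^{-(1-3\epsilon)n\lambda(t)}$ for all $t>0$. Choose $s_0$ such that $\lambda(\epsilon s)\ge(1-\epsilon)\lambda(s)$ for $s\le s_0$, and put $B=\lambda(s_0)/s_0$. By Proposition \ref{propBulk} and \eqref{defG}, it is enough to show for large $n$ that $\Pr(S_n>x)\ge\Pr(T_m>x)$ for all $x\ge Bn$. Given such an $x$, choose $s\le s_0$ with $n\lambda(s)=sx$, and call this number $z$.

Suppose first that $z\ge1/\epsilon$. Then
\[
\Pr(S_n\le x)\le e^{\epsilon sx-n\lambda(\epsilon s)}\le e^{-(1-2\epsilon)z}\le e^{-(1-3\epsilon)z}-e^{-z}\le\E e^{-sT_m}-e^{-sx}\le\Pr(T_m\le x).
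\]

Suppose next that $z<1/\epsilon$. Then $1/(\epsilon x)>s$, so $w=n\lambda(1/x)$ satisfies $w\le n\lambda(1/(\epsilon x))\le1/\epsilon$. There is $K$, depending only on $\epsilon$, such that
\[
\frac{1-e^{-(1-2\epsilon)w}}{1-e^{-(1-\epsilon)w}}\le1-e^{-K}\qquad\text{for all }0<w\le1/\epsilon.
\]
For large $n$, every $x\ge Bn$ satisfies $n\tau_P(x)\ge(1-\epsilon)w$ and $(1-3\epsilon)n\lambda(K/x)\le(1-2\epsilon)w$. Markov's inequality then gives
\[
\Pr(T_m>x)\le\frac{1-\E e^{-KT_m/x}}{1-e^{-K}}\le1-e^{-(1-\epsilon)w}\le1-(1-\tau_P(x))^n\le\Pr(S_n>x).\qedhere
\]
\end{proof}

We now construct, for every remaining source, a target that violates \eqref{formula}.

\begin{proposition}\label{propTarget1}
Suppose that $H(P)<\infty$ and $P$ is not saturating. Then there is $Q$ with $J(P,Q)\ge1$ such that $P^{\otimes n}\not\preceq Q$ for every $n$.
\end{proposition}

\begin{proof}
For points $x_1,x_2,\ldots>0$ to be chosen, let $M_j=\lfloor G_{P^{\otimes j}}(x_j)\rfloor+1\le2G_{P^{\otimes j}}(x_j)$. Let $Q$ have $M_j$ atoms of weight $e^{-x_j}$ for each $j$, and one further atom carrying the remaining mass. Then $G_Q(x_j)\ge M_j>G_{P^{\otimes j}}(x_j)$, so $P^{\otimes j}\not\preceq Q$. Let $\epsilon>0$ be small.

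Suppose $a(P)<1$. As $P$ is not saturating, we can choose $x_j>0$ with $M_j\le\epsilon2^{-j}e^{\gamma_P(x_j)}$. Then
\[
\sum_jM_je^{-\alpha x_j}\le\epsilon e^{F_P(\alpha)}\qquad(0\le\alpha\le1).
\]
The case $\alpha=1$ shows that $Q$ is well defined. Fix $\alpha_1\in(a(P),1)$. If $\epsilon\le1-e^{-F_P(\alpha_1)}$, then $e^{F_Q(\alpha)}\le1+\epsilon e^{F_P(\alpha)}\le e^{F_P(\alpha)}$ for $\alpha\le\alpha_1$. For $\alpha\ge\alpha_1$ and small $\epsilon$,
\[
H_\alpha(Q)\le H_{\alpha_1}(Q)\le\frac{\epsilon e^{F_P(\alpha_1)}}{1-\alpha_1}\le H_\infty(P)\le H_\alpha(P).
\]

Suppose $a(P)=1$, so that only orders $\alpha\ge1$ matter. The quantity $xe^{-x}G_{P^{\otimes j}}(x)=\E[xe^{\min\{S_j-x,0\}}]$ tends to $0$ as $x\to\infty$, since the integrand is dominated by the integrable variable $S_j+1$. Choose $x_j\ge1$ with $M_jx_je^{-x_j}\le\epsilon2^{-j}$. Then $Q$ is well defined, and $H(Q)\le2\epsilon\le H_\infty(P)$ for small $\epsilon$.
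\end{proof}

\begin{proposition}\label{propTarget2}
Suppose that $H(P)=\infty$ and the tail of $P$ is not slow. Then there is $Q$ with $R(P,Q)<1\le J(P,Q)$.
\end{proposition}

\begin{proof}
Write $\tau=\tau_P$ and $\nu(x)=\E\min\{X/x,1\}=\frac1x\int_0^x\tau$. Then $\tau(x)\le\nu(x)\to0$, and $x\nu(x)$ is positive and non-decreasing. Since $2\nu(2x)\ge\tau(x)+\tau(2x)$ and the tail is not slow,
\[
\kappa=\liminf_{x\to\infty}\tau(x)/\nu(x)<1.
\]
Take $u_j\to\infty$ along which this limit is attained. Fix $\delta>0$ with $\kappa(1+2\delta)<1-\delta$, and put $x_j=(1+2\delta)u_j$.

If $S_n>(1+\delta)u_j$, then one summand exceeds $u_j$ or two summands exceed $\delta u_j/n$. Also $\tau(\delta u_j/n)\le(n/\delta)\nu(u_j)$ and $\nu(u_j)\le(1+2\delta)\nu(x_j)$. For fixed $n$ and $j\to\infty$, \eqref{sandwich} therefore gives
\begin{equation}\label{oneJump}
e^{-x_j}G_{P^{\otimes n}}(x_j)\le e^{-\delta u_j}+n\tau(u_j)+n^2\tau(\delta u_j/n)^2\le\big(n\kappa(1+2\delta)+o(1)\big)\nu(x_j).
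\end{equation}

Let $f_j(t)=\nu(x_j)(1-e^{-tx_j})/\phi_P(t)$. By concavity $1-e^{-tX}\ge\min\{X/x_j,1\}(1-e^{-tx_j})$, so $f_j\le1$. For fixed $j$ we have $f_j(t)\to0$ as $t\downarrow0$, because $\phi_P(t)/t\to H(P)=\infty$. As $j\to\infty$ we have $f_j\to0$ uniformly on $[t,\infty)$ for each $t>0$. Passing to a subsequence, we find $t_1>t_2>\dots>0$ such that $f_j\le\delta2^{-j-1}$ outside $(t_{j+1},t_j]$. Then $\sum_jf_j\le1+\delta/2$. We may also make $\sum_j\nu(x_j)$ as small as we like.

Let $Q$ have $\lfloor(1-\delta)\nu(x_j)e^{x_j}\rfloor$ atoms of weight $e^{-x_j}$ for each $j$, and one atom carrying the remaining mass $q$. For $t\le1$ we have $\phi_P(t)\ge t\phi_P(1)$, so if $q$ is close enough to $1$,
\[
\phi_Q(t)\le t\log(1/q)+(1-\delta)(1+\delta/2)\phi_P(t)\le\phi_P(t).
\]
Thus $H_\alpha(Q)\le H_\alpha(P)$ for $1<\alpha\le2$. For $\alpha\ge2$ we have $H_\alpha(Q)\le2\log(1/q)\le H_\infty(P)$. Hence $J(P,Q)\ge1$.

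The $j$th block of $Q$ has mass $q_j\sim(1-\delta)\nu(x_j)$, and $e^{-x_j}G_{Q^{\otimes m}}(x_j)\ge1-(1-q_j)^m\sim mq_j$. By \eqref{oneJump}, $P^{\otimes n}\preceq Q^{\otimes m}$ forces $m/n\le\kappa(1+2\delta)/(1-\delta)<1$.
\end{proof}

\begin{theorem}\label{thSource}
A distribution $P$ satisfies $R(P,Q)=J(P,Q)$ for all $Q$ if and only if it is saturating or has a slow tail. If $H(P)<\infty$ and $P$ is not saturating, then some $Q$ has $J(P,Q)\ge1$ and $R(P,Q)=0$.
\end{theorem}

\begin{proof}
By Propositions \ref{propHeavy}, \ref{propTarget1} and \ref{propTarget2}, it remains to prove $R\ge J$ when $P$ is saturating and $J=J(P,Q)>0$. If $P$ is finite, then so is $Q$, and this is Jensen's theorem.

Let $P$ be infinite, $0<\epsilon<1$, $r=(1-\epsilon)J$ and $m=\lfloor rn\rfloor$. On $[0,1]$ we have $(1-\epsilon)nF_P\ge mF_Q$. So for large $n$, Proposition \ref{propTail} and Lemma \ref{lemBasic}(c) give $G_{P^{\otimes n}}(x)\ge G_{Q^{\otimes m}}(x)$ for all $x\ge Bn$. Since $F_Q\le F_P/J$ is finite on the non-empty interval $(a(P),1)$, Proposition \ref{propBulk} gives the same for $x\le Bn$.
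\end{proof}

Call $P$ \emph{doubling} if $H_\alpha(P)<\infty$ for all $\alpha>0$ and $H_{\alpha/2}(P)/H_\alpha(P)$ is bounded on $(0,1]$. Treating $\alpha\le1/2$ and $\alpha>1/2$ separately, we then find $D\ge1$ with
\begin{equation}\label{doubling}
F_P(\alpha/2)\le D\big(F_P(\alpha)+1\big)\qquad(0<\alpha\le1).
\end{equation}
Geometric distributions are doubling, since they have $F_P(\alpha)=\log(1/\alpha)+O(1)$ on $(0,1]$. So are their finite tensor products, which are the Schmidt distributions of entangled pure Gaussian states of finitely many bosonic modes \cite{BR}.

\begin{corollary}\label{corExamples}
\begin{enumerate}
\item[(a)] Every doubling distribution $P$ is saturating, and so satisfies \eqref{formula} for all $Q$.
\item[(b)] A distribution with $P(i)\asymp i^{-s}\log^{-b}(i+1)$ satisfies \eqref{formula} for all $Q$ if and only if $b<s$.
\end{enumerate}
\end{corollary}

\begin{proof}
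(a) We may assume that $P$ is infinite. If $F_P(\alpha)\ge1$, then \eqref{variance} with $\beta=\alpha/2$ gives $\alpha\sigma_\alpha\le12DF_P(\alpha)$. Fix $k$ with $k-1-12D\sqrt{8k}\ge1$. For $x=\xi_k(\alpha)$, \eqref{tilt} with trivial $A$ yields $g_{P^{\otimes k}}(x)\ge\alpha x+F_P(\alpha)\ge\gamma_P(x)$. As $\alpha\downarrow0$, both $F_P(\alpha)$ and $\mu_\alpha$ tend to $\infty$, so these points include all large $x$.

(b) If $s=1$, then $b>1$, $a(P)=1$ and $\tau_P(x)\asymp x^{1-b}$. So $P$ is not saturating and its tail is not slow. Let $s>1$. Then $H(P)<\infty$, the tail is not slow, and $a=a(P)=1/s$. With $\beta=b/s$ we have $P(i)^a\asymp1/(i\log^\beta(i+1))$ and $-\log P(i)\asymp\log(i+1)$.

If $\beta\ge1$, comparison with an integral gives $e^{F_P(a+t)}=O(\log(1/t))$, so $P$ is not saturating by Lemma \ref{lemDiverge}. If $\beta<1$, it gives $e^{F_P(a+t)}=O(t^{\beta-1})$. Taking $t=1/x$, we get $e^{\gamma_P(x)}=O(e^{ax}x^{1-\beta})$. On the other hand, counting the atoms of weight at least $e^{-x}$ shows that $G_P(x)\gtrsim e^{ax}x^{-\beta}$ for large $x$. By Lemma \ref{lemBasic}(b),
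\[
G_{P^{\otimes k}}(x)\gtrsim e^{ax}x^{-\beta}\Big(\sum_{i:\,P(i)\ge e^{-x/(2k)}}P(i)^a\Big)^{k-1}\gtrsim e^{ax}x^{-\beta+(k-1)(1-\beta)}.
\]
So \eqref{sat} holds once $(k-1)(1-\beta)\ge1$.
\end{proof}

\begin{remark}
The $i$th prime is $\asymp i\log(i+1)$, so the Zipf law on the primes is the borderline case $b=s$. A distribution with $P(i)\sim c/(i\log i\,(\log\log i)^2)$ has $\tau_P(x)\sim c/\log x$, which is a very slow tail.
\end{remark}

\section{A necessary and sufficient condition on the target}

We now fix $Q$ and look for a source that violates \eqref{formula}. Again the construction depends on whether the Shannon entropy is finite.

\begin{proposition}\label{propSource1}
Let $Q$ be infinite with $H(Q)<\infty$. Then there is $P$ with $J(P,Q)\ge1$ such that $P^{\otimes n}\not\preceq Q$ for every $n$.
\end{proposition}

\begin{proof}
Start with $x_0=0$ and an integer $M_0\ge e^{H(Q)}$. For $j\ge1$, put $N_j=M_0+\dots+M_{j-1}$ and choose $x_j>x_{j-1}$ with $G_Q(x_j)>N_j^j+j$. Then put $p_j=2^{-j-1}e^{-x_j}$ and choose an integer $M_j\ge\max\{M_0,e^{1/p_j}\}$. Finally let $p_0=1-\sum_{j\ge1}p_j$. Let $P$ spread the mass $p_j$ evenly over $M_j$ atoms, for each $j\ge0$.

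We have $H(P)\ge\sum_jp_j\log M_j=\infty$ and $H_\infty(P)\ge\log M_0\ge H(Q)$, so $J(P,Q)\ge1$. Apply \eqref{sandwich} to $P^{\otimes j}$, with $E$ the set of words whose letters all lie in the blocks $0,\dots,j-1$. This gives
\[
G_{P^{\otimes j}}(x_j)\le N_j^j+je^{x_j}\sum_{l\ge j}p_l\le N_j^j+j<G_Q(x_j).\qedhere
\]
\end{proof}

\begin{proposition}\label{propSource2}
Suppose that $H(Q)=\infty$ and the tail of $Q$ is not very slow. Then there is $P$ with $R(P,Q)<J(P,Q)$.
\end{proposition}

\begin{proof}
Let $Y$ be the surprisal of $Q$ and $\tau=\tau_Q$. We first find $c\in(0,1)$ such that, for every $p>0$, there are arbitrarily large $x$ with
\begin{equation}\label{drop}
\tau(x)\ge(2x)^{-2}\qquad\text{and}\qquad\tau\big(px/\tau(x)\big)\le c\,\tau(x).
\end{equation}
Note that $p/\tau(x)\ge2$ for large $x$. Since $\E Y=\infty$, the inequality $\tau(2^i)\ge4^{-i}$ holds for infinitely many $i$. If it also fails for infinitely many $i$, take $c=1/4$ and $x=2^i$, where it holds for $i$ and fails for $i+1$. Otherwise the first part of \eqref{drop} holds for all large $x$. If the tail is not slow, any $c$ strictly between $\liminf\tau(2x)/\tau(x)$ and $1$ then works. If the tail is slow, then $\tau(px/\tau(x))\sim\tau(x/\tau(x))$, and any $c$ strictly between $\liminf\tau(x/\tau(x))/\tau(x)$ and $1$ works.

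Fix $\eta>0$ with $c(1+3\eta)<1$, and let $x_0=v_0=0$. For $j\ge1$ put $p_j=\eta2^{-j}\tau(x_{j-1})$ and choose $x_j$ satisfying \eqref{drop} with $p=p_j/(2j)$. Write
\[
u_j=\frac{x_j}{j},\qquad v_j=\frac{p_ju_j}{2\tau(x_j)}.
\]
We take $x_j$ so large that $u_j>v_{j-1}$, $p_ju_j\ge1$ and $\tau(u_j)\le p_j/(2j)$. Then $u_j\le x_j\le v_j$, $\tau(v_j)\le c\tau(x_j)$, and
\begin{equation}\label{deleted}
\E[Y;\,u_j<Y\le v_j]\le x_j\tau(u_j)+v_j\tau(x_j)\le p_ju_j.
\end{equation}
For each $j$, delete from $Q$ the atoms with surprisal in $(u_j,v_j]$, and add $\lceil p_je^{u_j}\rceil$ atoms of weight $e^{-u_j}$. The deleted mass is at most $p_j$ and the added mass lies in $[p_j,2p_j]$. So the new total mass $Z$ lies in $[1,1+2\eta]$. We obtain $P$ by dividing by $Z$ and splitting every atom into $W$ equal parts, with $W$ chosen below.

We have $H(P)\ge\sum_jp_ju_j/Z=\infty$. For $Y\ge u_j$, concavity gives $1-e^{-tY}\le(Y/u_j)(1-e^{-tu_j})$. By \eqref{deleted}, the added atoms therefore contribute at least as much to the sum $\sum w(1-w^t)$ over atom weights $w$ as the deleted ones did. Hence $\lambda_P\ge\phi_P\ge\phi_Q/Z$. So there is $t_0>0$, independent of $W$, with $\lambda_P(t)\ge\lambda_Q(t)/(1+3\eta)$ for $t\le t_0$. Choose $W$ with $\log W\ge H_{1+t_0}(Q)$. Since $H_\infty(P)\ge\log W$, we get $J(P,Q)\ge1/(1+3\eta)>c$.

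With $d=\log(WZ)$ we have $\tau_P(u_j+d)\le\tau(v_j)+2\sum_{l>j}p_l\le(c+o(1))\tau(x_j)$. For fixed $n$ and $j\to\infty$, \eqref{sandwich} and the first part of \eqref{drop} give
\[
e^{-x_j}G_{P^{\otimes n}}(x_j)\le e^{n(u_j+d)-x_j}+n\tau_P(u_j+d)\le(nc+o(1))\tau(x_j).
\]
As $e^{-x_j}G_{Q^{\otimes m}}(x_j)\ge1-(1-\tau(x_j))^m\sim m\tau(x_j)$, we conclude that $R(P,Q)\le c$.
\end{proof}

\begin{theorem}\label{thTarget}
A distribution $Q$ satisfies $R(P,Q)=J(P,Q)$ for all $P$ if and only if it is finite or has a very slow tail. If $Q$ is infinite and $H(Q)<\infty$, then some $P$ has $J(P,Q)\ge1$ and $R(P,Q)=0$.
\end{theorem}

\begin{proof}
By Propositions \ref{propHeavy}, \ref{propSource1} and \ref{propSource2} and Jensen's theorem, only the case of finite $Q$ and infinite $P$ is left. Let $0<r<J(P,Q)$, and choose $B>0$ with $G_P(B)\ge|\supp Q|^r$. For $x\ge Bn$ we have $G_{P^{\otimes n}}(x)\ge G_P(B)^n\ge G_{Q^{\otimes\lfloor rn\rfloor}}(x)$. Proposition \ref{propBulk} covers $x\le Bn$.
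\end{proof}

\section{A corrected formula}

In Proposition \ref{propSource1} the entropies of $P$ are large because of atoms that are too small to help at the scales $x_j$. We remove such contributions by truncating both distributions at comparable sizes.

\begin{definition}
Let $N\ge2$ be an integer. If $P$ has at most $N$ atoms, put $P_{[N]}=P$. Otherwise choose $x$ with $G_P(x)=N$, keep the $d$ atoms of weight at least $e^{-x}$, and replace all others by $N-d$ atoms of weight $e^{-x}$. This gives a distribution $P_{[N]}$ with
\begin{equation}\label{trunc}
G_{P_{[N]}}=\min\{G_P,N\}.
\end{equation}
We define
\[
J^*(P,Q)=\sup_{K\in\N}\ \inf_{N\ge2}\ \min_{\alpha\in[0,\infty]}\frac{H_\alpha(P_{[N^K]})}{H_\alpha(Q_{[N]})}.
\]
\end{definition}

By \eqref{trunc}, $P_{[N]}$ is the join of $P$ and the uniform distribution $U_N$ in the majorization order, as in the majorization lattice of \cite{CV}.

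\begin{lemma}\label{lemUpper}
For all $P$ and $Q$ we have $R(P,Q)\le J^*(P,Q)\le J(P,Q)$. Moreover,
\begin{equation}\label{truncPower}
G_{(P_{[N]})^{\otimes n}}\ge\min\{G_{P^{\otimes n}},N\}.
\end{equation}
\end{lemma}

\begin{proof}
For any $A$ we have $G_{A\otimes P_{[N]}}(x)=\sum_i\min\{G_P(x+\log A(i)),N\}\ge\min\{G_{A\otimes P}(x),N\}$. Applying this to one factor at a time gives \eqref{truncPower}.

Suppose $P^{\otimes n}\preceq Q^{\otimes m}$ with $m\ge1$. The distribution $(Q_{[N]})^{\otimes m}$ majorizes $P^{\otimes n}$ and has at most $N^m$ atoms. By \eqref{truncPower} it majorizes $(P_{[N^m]})^{\otimes n}$. Lemma \ref{lemBasic}(d) and the choice $K=m$ now give $J^*\ge m/n$.

If $0<r<J^*$, then for some $K$ we have $H_\alpha(P)\ge H_\alpha(P_{[N^K]})\ge rH_\alpha(Q_{[N]})$ for all $N$. For $\alpha\notin\{0,1,\infty\}$, monotone convergence in \eqref{mellin} gives $H_\alpha(Q_{[N]})\to H_\alpha(Q)$. So $r\le J$.
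\end{proof}

Without an assumption on the pair, even this bound is not attained.

\begin{proposition}\label{propDecay}
Let $(w_i)$ be any positive sequence and $k\ge2$ an integer. There are $P$ and $Q$ with $P^\downarrow(i),Q^\downarrow(i)\le w_i$ for all large $i$, such that
\[
R(P,Q)=1/k,\qquad J(P,Q)\ge J^*(P,Q)\ge1.
\]
\end{proposition}

\begin{proof}
Let $N_j=2^{j!}$ and $W=4k^2$. Choose a positive non-increasing distribution $A$ on $\N$ with $\sum_i\sqrt{A(i)}\le2$ that is constant on $(N_{j-1},N_j]$ for each $j\ge2$, with value at most $\min_{i\le WN_j}w_i/k$ there. Let $P=A\otimes U_W$, and let $Q$ be the law of the maximum of $k$ independent samples from $A$. Then $Q(i)\le kA(i)$, and both decay conditions hold. As $Q$ arises from $P^{\otimes k}$ by merging atoms, $R(P,Q)\ge1/k$.

Put $t_j=\sum_{i>N_{j-1}}A(i)$ and $e^{-x_j}=kA(N_j)$. Then $e^{x_j}t_j\ge(N_j-N_{j-1})/k$, which outgrows every fixed power of $N_{j-1}$. Also $Q(i)\le e^{-x_j}$ for $i>N_{j-1}$. For fixed $n,m$ and $j\to\infty$, \eqref{sandwich} gives
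\begin{align*}
G_{P^{\otimes n}}(x_j)&\le(WN_{j-1})^n+ne^{x_j}t_j\sim ne^{x_j}t_j,\\
G_{Q^{\otimes m}}(x_j)&\ge e^{x_j}\big(1-(1-t_j)^{km}\big)\sim kme^{x_j}t_j.
\end{align*}
Hence $R(P,Q)\le1/k$.

From $G_P(x)=WG_A(x-\log W)$ we get $P_{[WN]}=A_{[N]}\otimes U_W$. From $G_Q\le kG_A$, \eqref{trunc} and \eqref{mellin} we get $F_{Q_{[N]}}\le F_{A_{[N]}}+\log k$ on $(0,1)$. Since $W\ge k^2$, this gives $H_\alpha(Q_{[N]})\le H_\alpha(P_{[WN]})$ for $\alpha\le1/2$. For $\alpha\ge1/2$,
\[
H_\alpha(Q_{[N]})\le H_{1/2}(Q)\le\log(4k)\le\log W\le H_\alpha(P_{[WN]}).
\]
Any $K$ with $2^{K-1}\ge W$ has $N^K\ge WN$ for all $N\ge2$. So $J^*(P,Q)\ge1$.
\end{proof}

To show that $J^*$ is attained for doubling targets, we need an estimate for finite distributions whose error depends only on the number of atoms.

\begin{lemma}\label{lemFinite}
If $P$ has at most $M$ atoms, then for all $n$ and $x$
\[
g_{P^{\otimes n}}(x)\ge n\gamma_P(x/n)-1-\sqrt{8n}\,(\log M+2).
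\]
\end{lemma}

\begin{proof}
The number $\alpha\sigma_\alpha$ is the standard deviation of the surprisal of $P_\alpha$. This surprisal is non-negative and exceeds $\log M+s$ with probability at most $e^{-s}$, so $\alpha\sigma_\alpha\le\log M+2$. By \eqref{tilt} with trivial $A$,
\[
g_{P^{\otimes n}}(x)\ge\alpha x+nF_P(\alpha)-1-\sqrt{8n}\,(\log M+2)
\]
for $x=\xi_n(\alpha)$ and $\alpha\in[0,1]$. For $\alpha=0$ this extends to all $x\ge\xi_n(0)$, because $g_{P^{\otimes n}}$ is non-decreasing. For $\alpha=1$ it extends to all $x\le\xi_n(1)$, because $g_{P^{\otimes n}}(x)-x$ is non-increasing. By continuity of $\xi_n$, every $x$ is covered.
\end{proof}

\begin{theorem}\label{thRate}
If $Q$ is doubling, then $R(P,Q)=J^*(P,Q)$ for every $P$.
\end{theorem}

\begin{proof}
For finite $Q$ this follows from Theorem \ref{thTarget} and Lemma \ref{lemUpper}. Let $Q$ be infinite, $0<r<r'<J^*(P,Q)$, $\theta=r/r'$ and $m=\lfloor rn\rfloor$. Fix $K$ with $J(P_{[N^K]},Q_{[N]})\ge r'$ for all $N$. Since $J(P,Q)>r$, the source is infinite and Proposition \ref{propBulk} applies. It is therefore enough to find $B$ such that, for large $n$, $g_{P^{\otimes n}}(x)\ge g_{Q^{\otimes m}}(x)$ for all $x\ge Bn$.

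Write $y=x/(rn)$ and $\Gamma=\gamma_Q(y)$. By Lemma \ref{lemBasic}(c), $g_{Q^{\otimes m}}(x)\le rn\Gamma$. Let $D$ be the constant in \eqref{doubling} for $Q$. Since $\gamma_Q\ge g_Q$ is unbounded, taking $B$ large ensures $\Gamma\ge8D$. We claim that
\begin{equation}\label{gain}
\gamma_Q(\theta y)\ge(1+\eta)\theta\Gamma,\qquad\text{where }\eta=\frac{1-\theta}{8D}.
\end{equation}
Indeed, if $F_Q(\alpha)\ge\Gamma/(8D)$, then $\alpha\theta y+F_Q(\alpha)\ge\theta\Gamma+(1-\theta)F_Q(\alpha)\ge(\theta+\eta)\Gamma$. Otherwise $F_Q(\alpha/2)\le\Gamma/4$, and $\Gamma\le\alpha y/2+F_Q(\alpha/2)$ gives $\alpha\theta y\ge3\theta\Gamma/2$. This proves \eqref{gain}.

Define $\epsilon$ by $(1-\epsilon)(1+\eta)=1+\eta/2$. By Corollary \ref{corExamples}(a) and Proposition \ref{propTail}, there is a fixed $\ell$ with $g_{Q^{\otimes\ell}}(\ell z)\ge(1-\epsilon)\ell\gamma_Q(z)$ for all large $z$. Enlarge $B$ so that this applies to $z=\theta y$, and let $N=\lceil e^{\ell\Gamma}\rceil$. By Lemma \ref{lemBasic}(c), \eqref{truncPower} and \eqref{gain},
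\[
\gamma_{Q_{[N]}}(\theta y)\ge\frac1\ell\min\big\{g_{Q^{\otimes\ell}}(\ell\theta y),\log N\big\}\ge(1-\epsilon)\gamma_Q(\theta y)\ge(1+\eta/2)\theta\Gamma.
\]
Let $P'=P_{[N^K]}$. Since $F_{P'}\ge r'F_{Q_{[N]}}$ on $[0,1]$ and $x/n=r'\theta y$,
\[
\gamma_{P'}(x/n)\ge r'\gamma_{Q_{[N]}}(\theta y)\ge(1+\eta/2)r\Gamma.
\]
Finally, $P\preceq P'$ and Lemma \ref{lemFinite} give
\[
g_{P^{\otimes n}}(x)\ge(1+\eta/2)rn\Gamma-1-\sqrt{8n}\,\big(K(\ell\Gamma+1)+2\big).
\]
The constants $\eta$, $K$ and $\ell$ do not depend on $x$ or $n$, and $\Gamma\ge1$. So for large $n$ the right side is at least $rn\Gamma$ for all $x\ge Bn$.
\end{proof}

\begin{remark}
For a geometric target $Q$, that is, for the production of two-mode squeezed vacua from an arbitrary pure state, the rate has the simpler form
\[
R(P,Q)=\min\Big\{J(P,Q),\ \liminf_{x\to\infty}\frac{g_P(x)}{\log x}\Big\}.
\]
For the upper bound, \eqref{defG} gives $g_{P^{\otimes n}}(x)\le ng_P(x)$ for $x\ge0$, while $g_{Q^{\otimes m}}(x)\ge mg_Q(x/m)\sim m\log x$. For the lower bound, let $r>0$ be less than the minimum and $m=\lfloor rn\rfloor$. We have $g_{P^{\otimes n}}(x)\ge ng_P(x/n)$. For $x\ge n$, Lemma \ref{lemBasic}(c) with $\alpha=n/x$ gives $g_{Q^{\otimes m}}(x)\le rn\log(x/n)+O(n)$. This settles $x\ge Bn$ for a large $B$, and Proposition \ref{propBulk} settles $x\le Bn$.
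\end{remark}

\begin{thebibliography}{99}

\bibitem{Jensen}
A.~K. Jensen, ``Asymptotic majorization of finite probability distributions,'' {\em IEEE Trans. Inf. Theory}, vol.~65, no.~12, pp.~8131--8139, 2019. arXiv:1808.05157.

\bibitem{Fritz}
T.~Fritz, ``Resource convertibility and ordered commutative monoids,'' {\em Math. Structures Comput. Sci.}, vol.~27, no.~6, pp.~850--938, 2017.

\bibitem{Nielsen}
M.~A. Nielsen, ``Conditions for a class of entanglement transformations,'' {\em Phys. Rev. Lett.}, vol.~83, pp.~436--439, 1999.

\bibitem{Owari}
M.~Owari, S.~L. Braunstein, K.~Nemoto, and M.~Murao, ``$\epsilon$-convertibility of entangled states and extension of Schmidt rank in infinite-dimensional systems,'' {\em Quantum Inf. Comput.}, vol.~8, pp.~30--52, 2008.

\bibitem{Kuperberg}
G.~Kuperberg, ``The capacity of hybrid quantum memory,'' {\em IEEE Trans. Inf. Theory}, vol.~49, no.~6, pp.~1465--1473, 2003.

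\bibitem{AN}
G.~Aubrun and I.~Nechita, ``Stochastic domination for iterated convolutions and catalytic majorization,'' {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~45, no.~3, pp.~611--625, 2009.

\bibitem{MPST}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' {\em Econometrica}, vol.~89, no.~1, pp.~475--506, 2021.

\bibitem{FFHT}
M.~U. Farooq, T.~Fritz, E.~Haapasalo, and M.~Tomamichel, ``Matrix majorization in large samples,'' {\em IEEE Trans. Inf. Theory}, vol.~70, no.~5, pp.~3118--3144, 2024.

\bibitem{Haapasalo}
E.~Haapasalo, ``Multivariate majorization of continuous statistical experiments,'' arXiv:2606.31296, 2026.

\bibitem{CP}
R.~Cerf and P.~Petit, ``A short proof of Cram\'er's theorem in $\R$,'' {\em Amer. Math. Monthly}, vol.~118, no.~10, pp.~925--931, 2011.

\bibitem{Darling}
D.~A. Darling, ``The influence of the maximum term in the addition of independent random variables,'' {\em Trans. Amer. Math. Soc.}, vol.~73, pp.~95--107, 1952.

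\bibitem{BGT}
N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, {\em Regular Variation}. Cambridge University Press, 1987.

\bibitem{BR}
A.~Botero and B.~Reznik, ``Modewise entanglement of Gaussian states,'' {\em Phys. Rev. A}, vol.~67, 052311, 2003.

\bibitem{CV}
F.~Cicalese and U.~Vaccaro, ``Supermodularity and subadditivity properties of the entropy on the majorization lattice,'' {\em IEEE Trans. Inf. Theory}, vol.~48, no.~4, pp.~933--938, 2002.

\end{thebibliography}
\end{document}
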